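# Edge-Averaged versus Worst-Case Complexity of Deterministic Maximal Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge-averaged complexity of a distributed algorithm is the mean number of rounds that an edge waits until its output is fixed. For maximal matching in $n$-node graphs of maximum degree $\Delta$, Balliu, Ghaffari, Kuhn, and Olivetti [PODC'22] showed that it is $O(1)$ with randomization and $O(\log^2\Delta+\log^* n)$ without. The known deterministic lower bound is $\Omega(\log^* n)$. We ask how far their deterministic bounds can be improved in the LOCAL model, and we obtain the following results.

- Our main result is that every deterministic maximal matching algorithm with worst-case complexity at most $\frac1{10}\log_\Delta n$ has edge-averaged complexity $\Omega\big(\frac{\log\Delta}{\log\log\Delta}\big)$, provided that $\log\log\log n\ge\log^2\Delta$. In this range, the bound covers all algorithms with worst-case complexity $O(\Delta+\log^* n)$. It already holds on 2-colored bipartite graphs whose two sides have degrees $\Delta$ and $d$, for any $\Delta^{\Omega(1)}\le d\le\Delta$.
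- The worst-case assumption cannot be removed from this statement. If $\Delta$ is at least a sufficiently large power of $d$, these graphs admit a deterministic algorithm with edge-averaged complexity $O(1)$ and polylogarithmic worst-case complexity. They also admit an $O(d)$-round algorithm, so no deterministic algorithm for them is optimal in both measures. For regular graphs, we leave open whether the assumption is needed.
- As a tool, we improve the deterministic node-averaged complexity of sinkless orientation from $O(\log^* n)$ to $O(1)$, with worst-case complexity $O(\log n\,(\log\log n)^2)$.

## 1 Introduction

A distributed graph algorithm is usually judged by the round in which its last node finishes. Averaged complexity measures, introduced by Feuilloley [Feu20] and developed in [BT19, BGKO22], ask instead how long a typical node or edge waits.

For maximal matching, the two answers are far apart. Balliu, Ghaffari, Kuhn, and Olivetti [BGKO22] gave a randomized algorithm with edge-averaged complexity $O(1)$ and a deterministic one with edge-averaged complexity $O(\log^2\Delta+\log^* n)$. To our knowledge, the only deterministic lower bound is $\Omega(\log^* n)$, which comes from cycles [Feu20]. It was therefore possible that the dependence on $\Delta$ could be removed at no cost. In this paper, we show that removing it forces some edge to wait $\Omega(\log_\Delta n)$ rounds when $n$ is large compared to $\Delta$. We also exhibit graphs on which a polylogarithmic worst case suffices to remove it.

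### 1.1 Our Contributions

**A Lower Bound for Maximal Matching.** Consider 2-colored bipartite graphs in which the nodes of one side have degree $\Delta$ and those of the other side have degree $d\le\Delta$. Assume that $\log\log\log n\ge\log^2\Delta$, and take any deterministic maximal matching algorithm with worst-case complexity at most $\frac1{10}\log_\Delta n$. We show that for every $T$ there is such a graph in which at most a
$$\frac{(\log\Delta)^{3(T+1)}}{d}$$
fraction of the edges are decided after $T$ rounds (Theorem 14). For $d=\Delta^{\Omega(1)}$, the edge-averaged complexity is thus $\Omega\big(\frac{\log\Delta}{\log\log\Delta}\big)$.

The range of $\Delta$ is wide enough for this bound to be $\omega(\log^* n)$. Hence no such algorithm achieves $o\big(\frac{\log\Delta}{\log\log\Delta}\big)+O(\log^* n)$.

The deterministic algorithm of [BGKO22] meets our assumption after a small change. After $O(\log\Delta)$ of its iterations, at most a $1/\Delta$ fraction of the edges remain, and one can finish with the algorithm of Panconesi and Rizzi [PR01]. This preserves the edge-averaged complexity and gives worst-case complexity $O(\Delta+\log^* n)$.

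**A Trade-off.** For $\Delta\ge d^{C_0}$, where $C_0$ is an absolute constant, we give a deterministic algorithm for the same graphs with edge-averaged complexity $O(1)$ and worst-case complexity $O(\log d\cdot\log^3 n)$ (Theorem 3).

For $\Delta=d^{C_0}$, one can therefore have a worst case that is independent of $n$, or an average that is an absolute constant, but not both (Corollary 15). We are not aware of an earlier trade-off of this kind. It contrasts with the expectation, expressed in [BGKO22] for general graphs, that progress on the average would bring progress on the worst case.

**Bounds without the Worst-Case Assumption.** In the same range of $n$, we derive three $\Omega\big(\frac{\log\Delta}{\log\log\Delta}\big)$ bounds for deterministic algorithms on regular bipartite graphs that need no worst-case assumption (Corollary 16). They apply to:

- the time to compute a $\Delta^{1-\Omega(1)}$-approximate maximum matching;
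- the node-averaged complexity of maximal matching, which on regular graphs is $O(1)$ with randomization [KPSW25];
- the edge-averaged complexity of algorithms that discard an edge only once an adjacent edge has joined the matching, as both matching algorithms of [BGKO22] do.

**Sinkless Orientation.** It is shown in [BGKO22] that sinkless orientation has deterministic node-averaged complexity $O(\log^* n)$. We reduce this to $O(1)$ (Theorem 2). Our worst-case complexity is larger than the $O(\log n)$ stated there by a factor of $O((\log\log n)^2)$.

**What Remains Open.** For regular or general graphs, and algorithms that are not restricted in any way, $\Omega(\log^* n)$ remains the best lower bound on the edge-averaged complexity. For algorithms that satisfy our assumption, a gap of roughly $\sqrt{\log\Delta}$ remains, as we explain next.

### 1.2 Other Related Work

Ghaffari and Grunau [GG26] recently computed a constant approximation of maximum weight matching deterministically in $\tilde O(\log^{3/2}\Delta)$ rounds, where $\tilde O$ hides factors polynomial in $\log\log\Delta$ and $\log^* n$. Using it in each iteration of the algorithm of [BGKO22] gives edge-averaged complexity $\tilde O(\log^{3/2}\Delta)$.

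Degree-dependent lower bounds for maximal matching have been proved by indistinguishability [KMW16, BGKO22], by round elimination [BBH+19], and by self-reduction [KS25, BCDO25, BDO26]. They concern the worst case or the average over nodes. The first and third methods apply equally to randomized algorithms, for which the average over edges is constant. Ordinary round elimination [BFH+16, Bra19] produces one bad neighborhood, whereas we need a graph in which most neighborhoods are bad.

Several of our ingredients adapt known ideas.

- Round elimination over a fixed graph of identifiers appears in [BGR21, BKK+23], and our Lemma 7 is modeled on the fixed-point argument for sinkless orientation [BFH+16].
- Ramsey arguments were used to neutralize identifiers in [NS95, CHW08]. We use an embedding theorem of Conlon, Fox, and Sudakov [CFS09] instead, which avoids tower-type losses.
- Realizing consistent statistics of tree neighborhoods by a finite graph is standard in the theory of graph limits [Ele10].
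- The contraction of paths in our sinkless orientation algorithm is from [BGKO22]. What is new is how the surviving nodes are selected.
- Matching all nodes on the high-degree side of a bipartite graph is known as hypergraph sinkless orientation [BMN+25]. Reducing degrees on the other side by repeated splitting follows [GS17, BGK+19]. These works bound worst-case complexity.

### 1.3 Organization of the Paper

Section 2 fixes the model. Section 3 presents the two algorithms, whose full proofs are in Appendix A. Section 4 proves the lower bound and its consequences.

## 2 Model and Definitions

We work in the deterministic LOCAL model. Nodes exchange messages of unbounded size in synchronous rounds. They know $n$ and the degree parameters, and they have distinct identifiers from $\{1,\dots,n^2\}$. Logarithms are to base 2 unless a base is given.

In both of our problems the outputs are on the edges. At some point each edge *commits* irrevocably to its output. Whether it has done so, and to which output, is determined by the states of its endpoints.

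**Definition 1 (Averaged Complexities [BGKO22]).** For an algorithm $\mathcal A$ on a graph $G=(V,E)$, let $T_e$ be the number of rounds after which the edge $e$ commits, and let $T_v=\max_{e\ni v}T_e$. On a family of graphs,
$$\mathsf{AVG}_E(\mathcal A)=\max\frac1{|E|}\sum_{e\in E}T_e,\qquad \mathsf{AVG}_V(\mathcal A)=\max\frac1{|V|}\sum_{v\in V}T_v,$$
where the maxima range over all graphs of the family and all identifier assignments. The *worst-case complexity* is the largest $T_e$ that occurs.

As in [BGKO22], nodes may keep communicating after they have finished.

**Biregular Graphs.** For $2\le d\le\Delta$, let $\mathcal B_n(\Delta,d)$ be the family of simple bipartite $n$-node graphs whose sides consist of *clients* of degree $\Delta$ and *servers* of degree $d$. Every node knows its side. We write $\delta(v)=\Delta$ for a client and $\delta(v)=d$ for a server.

On these graphs and their subgraphs, the *proposal algorithm* [HKP98] finds a maximal matching in $O(d)$ rounds. Unmatched servers propose along their edges one at a time, and an unmatched client accepts one of the proposals it receives.

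**Views.** The *$t$-view of a node* $v$ is the subgraph formed by the paths of length at most $t$ that start at $v$, together with sides and identifiers. The *$t$-view of an edge* is the union of the $t$-views of its endpoints. It is contained in the $(t+1)$-view of each endpoint.

In the lower bound we order ports by the identifiers of the neighbors. The state of a node after $t$ rounds is then a function of its $(t+1)$-view.

## 3 Algorithms

### 3.1 Sinkless Orientation

**Theorem 2.** *In graphs of minimum degree at least 3, a sinkless orientation can be computed deterministically with node-averaged complexity $O(1)$ and worst-case complexity $O(\log n\,(\log\log n)^2)$.*

*Proof Sketch.* Every node points toward a small identifier within distance $2\rho$. This leaves only a $2^{-\rho}$ fraction of the nodes without an outgoing edge. We also delete the pointer of each node that has a complete binary tree of depth $\rho$ pointing to it, which affects another $2^{-\rho}$ fraction. Every node without a pointer now has three disjoint short paths to unused edges. We contract these paths and recurse, while all other nodes keep their pointers. The full proof is in Appendix A. ∎

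### 3.2 Maximal Matching

**Theorem 3.** *There is an integer constant $C_0$ such that, whenever $\Delta\ge d^{C_0}$, a maximal matching on $\mathcal B_n(\Delta,d)$ can be computed deterministically with edge-averaged complexity $O(1)$ and worst-case complexity $O(\log d\cdot\log^3 n)$.*

*Proof Sketch.* Let $k=\lceil\log d\rceil$. Each client keeps $3^k$ edges and discards the others at once. A tournament with $k$ levels, each an instance of sinkless orientation, then matches every client along a kept edge. Delays spread from one level to the next, so we make the earlier levels much more reliable than the later ones. The average client then finishes in $\operatorname{poly}(d)$ rounds, and only a $3^k/\Delta$ fraction of the edges wait for this. The full proof is in Appendix A. ∎

## 4 Lower Bounds

Throughout this section, $\Delta$ is at least a sufficiently large absolute constant, $2\le d\le\Delta$, and
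$$n\text{ is a multiple of }\Delta+d,\qquad \log\log\log n\ge\log^2\Delta. \tag{1}$$

Until the end of the proof of Theorem 14, we fix a deterministic maximal matching algorithm $\mathcal A$ for $\mathcal B_n(\Delta,d)$ with worst-case complexity at most $\frac1{10}\log_\Delta n$. We also fix an integer $T\ge0$ with $(\log\Delta)^{3(T+1)}<d$, and we set
$$r=T+2,\qquad R=\big\lfloor\tfrac1{10}\log_\Delta n\big\rfloor+2,\qquad J=\lceil2\log\Delta\rceil .$$
Note that $R\ge r$.

An edge is *rejected* if it commits within $T$ rounds to staying out of the matching. This depends only on the $(r-1)$-view of the edge. The final outputs of all edges at a node depend only on the $R$-view of that node.

### 4.1 Our Plan

We want a graph with few rejected edges. As Theorem 3 illustrates, an algorithm may reject an edge long before either endpoint has a partner. It is therefore not enough to show that large matchings are hard to find. We proceed in three steps.

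**Turn Rejections into Reservations.** Using the worst-case assumption, we show that one endpoint of every rejected edge can name a private neighbor from its $r$-view alone.

**Eliminate Rounds from Payments.** We define a locally checkable problem with real labels whose solutions certify that many nodes agree with a neighbor on an edge. We bound the quality of such certificates by round elimination.

**Pass from Averages to Local Constraints.** By linear programming duality, either some graph has few rejected edges, or a local discharging rule proves that every graph has many. The rule and the reservations would together form a certificate that is too good to exist.

### 4.2 Trees over a Host Graph

Erdős and Sachs [ES63] showed that for all $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $4D^g$ nodes. Taking a bipartite double cover, we obtain a $\Delta^2$-regular bipartite graph $H$ of girth at least $2R+2$ with at most $8\Delta^{4R+4}\le n$ nodes. We call its two sides clients and servers. Its nodes carry distinct identifiers, which may be arbitrary until Section 4.6.

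An *$H$-tree* is the infinite tree with clients of degree $\Delta$ and servers of degree $d$, together with a homomorphism to $H$ that preserves sides and is injective on the neighbors of each node. Each node inherits the identifier of its image.

An *extension* of a view is a larger view that occurs together with it in some $H$-tree. There are finitely many views of each radius.

**Observation 4 (Independence of Extensions).**

(a) *Fix the $t$-view of an edge $uv$, where $t\ge0$. Any extension to a $(t+1)$-view of $u$ and any extension to a $(t+1)$-view of $v$ occur together in some $H$-tree.*

(b) *Fix the $t$-view of a node $v$, where $t\ge1$. For each edge $e$ at $v$, choose any extension to a $t$-view of $e$. These extensions occur together in some $H$-tree.*

*Proof.* In both cases, the extensions attach children to disjoint sets of leaves. The admissible children of a leaf depend only on the images of that leaf and of its parent. Since $H$ has degree at least $\Delta$, the result can be continued to an $H$-tree. ∎

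**Observation 5.** *Take the $R$-view $Y$ of an edge of the infinite biregular tree, with any distinct identifiers from $\{1,\dots,n^2\}$. Then $Y$ is the $R$-view of an edge of some graph in $\mathcal B_n(\Delta,d)$.*

*Proof.* Take $\Delta d$ copies of $Y$. For each leaf that is a client, split its copies into groups of $d$, and join each group completely to $\Delta-1$ new servers. For each leaf that is a server, use groups of $\Delta$ and $d-1$ new clients.

The result is biregular, and $\Delta+d$ copies of it have at most $4\Delta^{R+5}\le n$ nodes. Add copies of $K_{d,\Delta}$ to reach exactly $n$ nodes. Keep the identifiers on one copy of $Y$, and give unused identifiers to all other nodes. ∎

By the girth of $H$, the identifiers in the $R$-view of any edge of an $H$-tree are distinct. By Observation 5, applying $\mathcal A$ to views therefore defines a maximal matching of every $H$-tree, and this matching contains no rejected edge. This is the only use that we make of the worst-case assumption.

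### 4.3 Reservations

**Definition 6 (Reservation Scheme).** In a *reservation scheme of radius $t$*, each node *offers* at most one incident edge and *claims* at most one incident edge, as a function of its $t$-view. The following must hold in every $H$-tree.

- (R1) No rejected edge is offered.
- (R2) An edge claimed by one endpoint is offered by the other endpoint.
- (R3) Every rejected edge has an endpoint that claims some edge.

**Lemma 7.** *There is a reservation scheme of radius $r$.*

*Proof.* We obtain a scheme of radius $R$ by letting every matched node offer and claim its matching edge. It remains to turn a scheme of radius $t+1$ into one of radius $t$, for any $t\ge r$.

Consider the $t$-view of an edge $e$, and an endpoint $v$ of $e$. We say that $v$ is *bound to* $e$ if it offers $e$ in every extension to a $(t+1)$-view of $v$. We say that $v$ is *liable for* $e$ if $e$ is rejected and $v$ claims some edge in every such extension. The following hold in every $H$-tree.

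1. A node is bound to at most one edge, and never to a rejected edge. This is because it actually offers every edge to which it is bound.
2. Every rejected edge has a liable endpoint. Otherwise, Observation 4(a) combines two extensions without claims, contradicting (R3).
3. If $v$ is liable for some edge, then some neighbor $u$ is bound to the edge $uv$. Indeed, $v$ actually claims some edge $uv$. By Observation 4(a), its actual $(t+1)$-view is compatible with every extension of the $t$-view of $uv$ to a $(t+1)$-view of $u$. By (R2), $u$ offers $uv$ in all of them.

We now define the new scheme from the $t$-view of a node $v$.

- The node $v$ offers $e$ if it is bound to $e$ in *some* extension to a $t$-view of $e$. By Observation 4(b) and item 1, there is at most one such edge.
- The node $v$ claims $uv$ if $u$ is bound to $uv$ in *every* extension to a $t$-view of $uv$. If several edges qualify, it claims the one whose other endpoint has the smallest identifier.

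Since $t\ge r$, the $t$-view of $v$ determines which of its edges are rejected, so item 1 gives (R1). If $v$ claims $uv$, then $u$ is bound to $uv$ in the actual tree and therefore offers it. This gives (R2).

For (R3), let $e$ be rejected and let $v$ be liable for it, which is possible by item 2. Suppose that $v$ claims nothing in the new scheme. For each edge $e'\ne e$ at $v$, choose an extension in which the other endpoint of $e'$ is not bound to $e'$. For $e$, keep the actual extension, in which the other endpoint is not bound to $e$ by item 1. Observation 4(b) combines these extensions into an $H$-tree that violates item 3. ∎

### 4.4 Payments

**Definition 8 (Payment Scheme).** In a *payment scheme of radius $t$ and rate $\gamma$*, each node $v$ outputs, as a function of its $t$-view, a weight $x_{v,e}\ge0$ and an income $c_{v,e}\in\mathbb R$ for each incident edge $e$. In every $H$-tree, every node $v$ and every edge $e=uv$ must satisfy
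$$\sum_{e\ni v}x_{v,e}\le1,\qquad \sum_{e\ni v}c_{v,e}\ge\gamma\,\delta(v),\qquad c_{u,e}+c_{v,e}\le x_{u,e}\,x_{v,e}.$$

An edge can pay only if both endpoints put weight on it. Incomes may be negative, so nodes can pass money to their neighbors. Uniform weights achieve rate $1/(2\Delta d)$. We show that a scheme of radius $t$ gains at most a factor $(\log\Delta)^{O(t)}$ over this.

For a finite nonempty set $P\subseteq[0,1]\times\mathbb R$ and a price $\tau\in[0,1]$, define
$$g_P(\tau)=\max_{(x,c)\in P}(c-\tau x).$$
This function is nonincreasing in $\tau$.

**Lemma 9.** *Suppose that $c+c'\le xx'$ for all $(x,c)\in P$ and $(x',c')\in P'$. Let $a,a'\in\mathbb R$ and $y,y'\ge0$ satisfy $g_P(\tau)\ge a-\tau y$ and $g_{P'}(\tau)\ge a'-\tau y'$ for all $\tau\in[0,1]$. Then $a+a'\le yy'$.*

*Proof.* If $y,y'>1$, then $a+a'\le g_P(0)+g_{P'}(0)\le1\le yy'$. Otherwise assume by symmetry that $y\le1$. Choose $(x',c')\in P'$ attaining $g_{P'}(y)$, and then $(x,c)\in P$ attaining $g_P(x')$. We have
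$$c'-yx'\ge a'-yy'\qquad\text{and}\qquad c-x'x\ge a-x'y .$$
Adding these gives $a+a'-yy'\le c+c'-xx'\le0$. ∎

**Lemma 10.** *Every payment scheme of radius $t\ge1$ has rate at most $4(2J^2)^{t-1}/(\Delta d)$.*

*Proof.* We use induction on the radius. Consider a scheme of radius $t+1$, where $t\ge0$, and rate $\gamma$. We may assume that $\gamma>4/(\Delta d)$. Put $\tau_j=2^{-j}$ for $0\le j\le J$, so that $\tau_J\le\Delta^{-2}\le\gamma/2$.

Given the $t$-view of an edge $e$ and an endpoint $v$, let $P_{v,e}$ be the set of pairs $(x_{v,e},c_{v,e})$ that arise in extensions to a $(t+1)$-view of $v$. Write $g_{v,e}$ for $g_{P_{v,e}}$. By Observation 4(a), the two sets of an edge satisfy the first hypothesis of Lemma 9. Since $P_{v,e}$ contains the actual output of $v$, every node of every $H$-tree satisfies
$$\sum_{e\ni v}g_{v,e}(\tau)\ge\gamma\,\delta(v)-\tau\qquad\text{for all }\tau\in[0,1]. \tag{2}$$

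**Base Case ($t=0$).** The 0-view of an edge is just an edge of $H$. Thus (2) holds for every node $v$ of $H$ and every set of $\delta(v)$ edges of $H$ at $v$. It follows that, for each $j$, fewer than $\delta(v)\le\Delta$ edges at $v$ violate
$$g_{v,e}(\tau_j)\ge\gamma-\tau_j/\delta(v).$$
In total there are fewer than $(J+1)\Delta\,|V(H)|\le|E(H)|$ violations. So some edge $e$ satisfies the inequality at both endpoints and for all $j$.

For $\tau\in[0,1]$, the smallest $\tau_j\ge\tau$ is at most $2\tau+\tau_J$. Both endpoints $v$ of $e$ therefore satisfy
$$g_{v,e}(\tau)\ge\frac\gamma2-\tau\cdot\frac2{\delta(v)} .$$
Lemma 9 gives $\gamma\le4/(\Delta d)$.

**Inductive Case ($t\ge1$).** It suffices to construct a scheme of radius $t$ and rate $\gamma/(2J^2)$.

Fix the $t$-view of a node $v$. For an incident edge $e$, let $h_e(\tau)$ be the minimum of $g_{v,e}(\tau)$ over all extensions to a $t$-view of $e$. Each $h_e$ is nonincreasing. For a fixed $\tau$, the minimizing extensions occur together by Observation 4(b). Hence (2) gives $\sum_e h_e(\tau)\ge\gamma\,\delta(v)-\tau$.

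We choose real vectors $a^{(0)}\le a^{(1)}\le\dots\le a^{(J)}$, indexed by the edges at $v$ and compared coordinatewise, such that
$$a^{(j)}\le h(\tau_j)\qquad\text{and}\qquad\sum_e a^{(j)}_e=\gamma\,\delta(v)-\tau_j .$$
To get $a^{(0)}$, lower one coordinate of $h(\tau_0)$ as needed. For $j\ge1$, we have $a^{(j-1)}\le h(\tau_{j-1})\le h(\tau_j)$, and some point of the segment from $a^{(j-1)}$ to $h(\tau_j)$ has the required sum. Now let
$$y_e=\sum_{j=1}^J\frac{a^{(j)}_e-a^{(j-1)}_e}{\tau_j}\ \ge 0,\qquad\text{so that}\qquad\sum_e y_e=\sum_{j=1}^J\frac{\tau_{j-1}-\tau_j}{\tau_j}=J .$$

Given $\tau\in[0,1]$, let $i\le J$ be the largest index with $\tau_i\ge\tau$. Then $\tau_j<\tau$ for $i<j\le J$. In every extension we therefore have
$$g_{v,e}(\tau)\ \ge\ h_e(\tau_i)\ \ge\ a^{(i)}_e\ =\ a^{(J)}_e-\sum_{j>i}\big(a^{(j)}_e-a^{(j-1)}_e\big)\ \ge\ a^{(J)}_e-\tau y_e .$$

Let $v$ output weight $y_e/J$ and income $a^{(J)}_e/J^2$ on the edge $e$. Its weights sum to 1. Lemma 9, applied to the actual $t$-view of an edge, gives the edge constraint. The total income of $v$ is $(\gamma\,\delta(v)-\tau_J)/J^2\ge\gamma\,\delta(v)/(2J^2)$. ∎

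### 4.5 From Averages to Local Constraints

Our hard graph will repeat each view many times, which unique identifiers do not allow. We therefore first replace identifiers by colors.

Let $M=\Delta^{4r+2}$. A *colored view* is an $r$-view of a node of the infinite biregular tree whose nodes carry distinct colors from $\{1,\dots,M\}$ in place of identifiers. It is a *client view* or a *server view* according to its root. The number $Q$ of colored views is at most $2M^M$.

Since $r=O(\log\Delta/\log\log\Delta)$, we have $\log M=o(\log^2\Delta)$. Hence (1) implies
$$n\ge2^{2^{M^3}} . \tag{3}$$

We use the following result. The property that the embedding respects the parts is explicit in its proof.

**Theorem 11 ([CFS09, Theorem 3]).** *Let $l\ge3$. Let $\mathcal F$ be an $l$-uniform $l$-partite hypergraph with parts $W_1,\dots,W_l$, at most $s$ vertices, and maximum degree at most $K$. Let $\mathcal G$ be an $l$-uniform $l$-partite hypergraph with parts $V_1,\dots,V_l$ of size $N$ and at least $pN^l$ hyperedges. If $N\ge(2/p)^{(2lK)^{l-1}}s$, then $\mathcal G$ contains a copy of $\mathcal F$ in which each $W_i$ lies in $V_i$.*

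Call a graph *well colored* if its nodes have colors from $\{1,\dots,M\}$ and the colors in every ball of radius $r$ are distinct.

**Lemma 12.** *There is a function $w$ from colored client views to $[0,1]$ with the following property. Every well colored bipartite graph $X$ with at most $n$ nodes can be given distinct identifiers so that, on every colored client view $B$ that is a subgraph of $X$, the algorithm rejects exactly a $w(B)$ fraction of the edges at the root.*

*Proof.* Take disjoint sets of identifiers $V_1,\dots,V_M$, each of size $N=\lfloor n^2/M\rfloor$. A tuple in $V_1\times\dots\times V_M$ assigns an identifier to every color. It thus determines, for each colored client view, the fraction of rejected edges at the root. Call this function the *type* of the tuple.

There are at most $(\Delta+1)^Q$ types. Let $w$ be the most frequent one, and let $\mathcal G$ consist of the tuples of type $w$. Its density is at least $p=(\Delta+1)^{-Q}$.

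For each node of $X$, form a hyperedge from its ball of radius $r$, adding a private new vertex for each missing color. The resulting hypergraph $\mathcal F$ is $M$-uniform and $M$-partite. It has at most $Mn$ vertices and maximum degree at most $M$.

We have $(2/p)^{(2M^2)^{M-1}}=2^{2^{O(M\log M)}}$, so by (3) Theorem 11 applies. The embedding gives distinct identifiers to the nodes of $X$ such that the identifiers of every ball extend to a tuple of type $w$. ∎

**Lemma 13.** *For every $\varepsilon>0$, at least one of the following holds.*

(a) *There is a well colored graph $G_0$ with client degree $\Delta$, server degree $d$, and at most $\Delta\cdot Q!$ nodes, in which every $r$-view of a node is a tree and the average of $w$ over the clients is at most $\varepsilon$.*

(b) *There are real numbers $\phi(e)$, depending only on the colored $(r-1)$-view of the edge $e$, such that*
$$w(B)-\sum_e\phi(e)\ge\varepsilon\ \text{ for every client view }B,\qquad\sum_e\phi(e)\ge0\ \text{ for every server view }B,$$
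*where the sums range over the edges at the root of $B$.*

*Proof.* Consider the linear program with a variable $\mu_B\ge0$ for each colored view $B$ and the following constraints.

- The variables of the client views sum to 1.
- For each colored $(r-1)$-view $\sigma$ of an edge, the client views that have a root edge with view $\sigma$ have the same total value as the server views that have one.

The objective is to minimize $\sum w(B)\mu_B$, summed over the client views.

The dual program maximizes $z$ subject to the inequalities in (b) with $z$ in place of $\varepsilon$. It is feasible, since all variables can be zero. So if (b) fails, the primal program has a basic solution of value at most $\varepsilon$.

The edges at a root have distinct views, so all coefficients of the constraints are in $\{0,\pm1\}$. By Cramer's rule, the solution has a common denominator $q\le Q!$.

For each $B$, create $q\mu_B$ nodes with *label* $B$, and give them the side and the color of the root of $B$. Each such node gets one half-edge for each root edge of $B$, marked with the $(r-1)$-view of that edge. By the constraints, we can pair the half-edges of clients with those of servers so that paired half-edges have the same mark. Let $G_0$ be the resulting multigraph. It has $q$ clients and $q\Delta/d$ servers.

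We claim that, for $t\le r$, the colored tree of non-backtracking walks of length at most $t$ from any node equals its label truncated at depth $t$. This is clear for $t=0$.

Assume the claim for some $t<r$. Let $v$ have label $B$, and let $u$ be the other end of one of its edges. The labels of $u$ and $v$ agree on the $(r-1)$-view of this edge. So the depth-$t$ tree of walks from $u$ equals the $t$-view of the corresponding neighbor of the root in $B$. If $t\ge1$, exactly one branch of this tree starts with the color of $v$, and deleting it leaves the branch of $B$ at that neighbor, down to depth $t+1$. This proves the claim for $t+1$.

The colors in a label are distinct, so distinct walks of length at most $r$ from a node end at distinct nodes. Thus $G_0$ is simple and well colored, and the $r$-view of each node is its label. This gives (a). ∎

### 4.6 Lower Bounds for Maximal Matching

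**Theorem 14.** *Let $\Delta$ be sufficiently large, let $2\le d\le\Delta$, and let $n$ be a multiple of $\Delta+d$ with $\log\log\log n\ge\log^2\Delta$. Let $\mathcal A$ be a deterministic maximal matching algorithm for $\mathcal B_n(\Delta,d)$ with worst-case complexity at most $\frac1{10}\log_\Delta n$.*

*For every integer $T\ge0$, there are a graph in $\mathcal B_n(\Delta,d)$ and an identifier assignment for which at most a $(\log\Delta)^{3(T+1)}/d$ fraction of the edges commit within $T$ rounds. Consequently,*
$$\mathsf{AVG}_E(\mathcal A)\ \ge\ \frac12\left\lfloor\frac{\log(d/2)}{3\log\log\Delta}\right\rfloor .$$

*Proof.* The first claim is trivial unless $(\log\Delta)^{3(T+1)}<d$, so the preceding lemmas are available. Apply Lemma 13 with
$$\varepsilon=33\,(2J^2)^{T+1}/d .$$

Suppose first that (b) holds. A ball of radius $2r$ in $H$ has at most $M$ nodes, so greedy coloring makes $H$ well colored. Give it the identifiers of Lemma 12. In every $H$-tree, the $r$-view of a client then maps injectively onto a colored view $B$ in $H$, and exactly $w(B)\Delta$ edges of that client are rejected.

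Take the reservation scheme of Lemma 7. Let $k_{v,e}$ and $o_{v,e}$ be the indicators that $v$ claims $e$ and that $v$ offers $e$. Let $k_v=\sum_{e\ni v}k_{v,e}$, and let $z_e$ be the indicator that $e$ is rejected. Every node $v$ uses the weights $x_{v,e}=(k_{v,e}+o_{v,e})/2$. For an edge $e$ between a client $u$ and a server $v$, define the incomes by
$$
\begin{aligned}
4c_{u,e}&=k_{u,e}-\frac{k_u}\Delta+\frac{z_e}\Delta-\phi(e)-\frac\varepsilon{2\Delta},\\
4c_{v,e}&=k_{v,e}-\frac{k_v}\Delta+\phi(e)+\frac\varepsilon{2\Delta}.
\end{aligned}
$$
Each node can compute its own values from its $r$-view, and its weights sum to at most 1.

By (R3) we have $z_e\le k_u+k_v$. Using also (R2), we get
$$4(c_{u,e}+c_{v,e})\ \le\ k_{u,e}+k_{v,e}\ =\ k_{u,e}o_{v,e}+k_{v,e}o_{u,e}\ \le\ 4x_{u,e}x_{v,e}.$$
For a client $u$ with colored view $B$ and for a server $v$, the inequalities in (b) give
$$4\sum_{e\ni u}c_{u,e}=w(B)-\sum_{e\ni u}\phi(e)-\frac\varepsilon2\ge\frac\varepsilon2,\qquad 4\sum_{e\ni v}c_{v,e}\ge k_v\Big(1-\frac d\Delta\Big)+\frac{\varepsilon d}{2\Delta}\ge\frac{\varepsilon d}{2\Delta}.$$
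This is a payment scheme of radius $r$ and rate $\varepsilon/(8\Delta)$. Lemma 10 yields $\varepsilon\le32(2J^2)^{T+1}/d$, a contradiction.

Hence (a) holds. Take the largest number of disjoint copies of $G_0$ that is a multiple of $\Delta+d$ and uses at most $n$ nodes. Give their union the identifiers of Lemma 12. Add copies of $K_{d,\Delta}$, with unused identifiers, to reach exactly $n$ nodes.

By (3), the added copies contain at most $2\Delta^2Q!\le n/\Delta$ nodes, and hence at most a $1/\Delta$ fraction of the edges. In the copies of $G_0$, at most an $\varepsilon$ fraction of the edges are rejected, and at most a $1/\Delta$ fraction belong to the matching. The fraction of edges that commit within $T$ rounds is therefore at most
$$\varepsilon+\frac2\Delta\ \le\ \frac{35\,(2J^2)^{T+1}}d\ \le\ \frac{(\log\Delta)^{3(T+1)}}d,$$
where we use that $70J^2\le\log^3\Delta$ for large $\Delta$.

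For the last claim, we may assume that the floor is positive, and we choose $T+1$ equal to it. Then at least half of the edges need $T+1$ or more rounds. ∎

Combining the proposal algorithm, Theorem 3, and Theorem 14 gives the trade-off.

**Corollary 15.** *Let $d$ be sufficiently large, let $\Delta=d^{C_0}$, and let $n$ satisfy (1). On $\mathcal B_n(\Delta,d)$, maximal matching has a deterministic algorithm with worst-case complexity $O(d)$ and another with edge-averaged complexity $O(1)$. However, every deterministic algorithm has worst-case complexity $\Omega(\log_\Delta n)$ or edge-averaged complexity $\Omega\big(\frac{\log\Delta}{\log\log\Delta}\big)$.*

### 4.7 Lower Bounds without the Worst-Case Assumption

**Corollary 16.** *Let $d=\Delta$ be sufficiently large and let $n$ satisfy (1). The following hold for deterministic algorithms on $\mathcal B_n(\Delta,\Delta)$.*

(a) *Every $T$-round algorithm that outputs a matching outputs at most $(\log\Delta)^{3(T+2)}\,n/\Delta$ edges on some input, although every input has a perfect matching.*

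(b) *Every maximal matching algorithm has node-averaged complexity $\Omega\big(\frac{\log\Delta}{\log\log\Delta}\big)$.*

(c) *The same bound holds for its edge-averaged complexity, if an edge commits to staying out of the matching only once an adjacent edge has committed to joining it.*

*Proof.* For (a), we may assume that $T\le\log\Delta$, as the bound is otherwise trivial. Let $F$ be the computed matching. In round $T+1$, commit the edges of $F$ and discard all edges adjacent to them. Then finish with the proposal algorithm. The resulting maximal matching algorithm has worst-case complexity $O(\Delta)\le\frac1{10}\log_\Delta n$. After $T+1$ rounds, all edges at clients matched by $F$ have committed, and they form a $2|F|/n$ fraction of the edges. Theorem 14 gives the claim.

For (b) and (c), let $F$ be the set of edges that commit to the matching within $T$ rounds. After one more round, both endpoints of each such edge know this. By (a), for some $T=\Omega(\log\Delta/\log\log\Delta)$ there is an input with $|F|\le n/8$.

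A maximal matching of a regular graph has at least $n/4$ edges. So at least $n/4$ nodes are unfinished after $T$ rounds, which proves (b). Under the assumption of (c), at most $2\Delta|F|\le|E|/2$ edges have committed by then. ∎

## A Missing Proofs from Section 3

A *cubic instance* consists of nodes with distinct identifiers and three half-edges each. Some half-edges are paired into edges, where loops and parallel edges are allowed. The other half-edges are *free*. In a *solution*, each node *takes* one of its half-edges, and no edge has both of its halves taken. A node has *decided* once it knows which half-edge it takes. Distances and rounds refer to the multigraph of the instance.

**Lemma 17 (Contraction).** *For every integer $\rho\ge1$, a cubic instance $I$ with $N$ nodes can be turned in $O(\rho)$ rounds into a cubic instance $I'$ on at most $2^{1-\rho}N$ of these nodes, called roots, with the following properties.*

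1. *Neighbors in $I'$ are at distance at most $3\rho$ in $I$.*
2. *Each root has a group of at most $3\rho+1$ nodes, including itself. The groups are disjoint, and all nodes outside the groups decide at once.*
3. *Once a root has decided in $I'$, its group decides within $\rho$ rounds. Every solution of $I'$ yields a solution of $I$ in this way.*

*Proof.* We first let most nodes select one half-edge as a *pointer*, in such a way that no edge has two pointers.

**Choosing Pointers.** A node is a *center* if its identifier is the smallest within distance $2\rho$. The balls of radius $\rho$ around the centers are disjoint.

- If such a ball contains a cycle or a free half-edge, the center picks one. Loops and parallel edges count as cycles. The nodes of the cycle point around it, or the owner of the free half-edge selects it. The other nodes of the ball point toward these nodes along shortest paths inside the ball.
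- Otherwise the ball has at least $2^\rho$ nodes. Its center gets no pointer, and its other nodes point toward the center.
- A node outside all balls points along a shortest path to the smallest identifier within distance $2\rho$.

Pointers that start in a ball stay in it and do not conflict there. Along a pointer of the third kind, the pair formed by the smallest identifier within distance $2\rho$ and the distance to it decreases lexicographically. So no edge has two pointers. At most $2^{-\rho}N$ nodes have no pointer.

**Deleting Pointers.** A half-edge paired with the pointer of a node $u$ *leads to the child* $u$. A half-edge is *spare* if it is neither a pointer nor paired with one. Every node with a pointer is *0-deep*. Such a node is *$(i+1)$-deep* if both of its other half-edges lead to $i$-deep children.

Distinct half-edges lead to distinct children, so at most $2^{-i}N$ nodes are $i$-deep. Delete the pointers of all $\rho$-deep nodes simultaneously. The *roots* are the nodes that now have no pointer, and there are at most $2^{1-\rho}N$ of them.

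From here on, all terms refer to the remaining pointers. By induction on $i$, a node that is $i$-deep now was also $i$-deep before. Hence no node is $\rho$-deep now.

**Contracting.** Let $i\ge1$. A node that has a pointer and is not $i$-deep has either a spare half-edge or a child that is not $(i-1)$-deep. Children are always 0-deep. So, starting from any half-edge of a root, we can move to children at most $\rho$ times and arrive at a spare half-edge.

We call this path a *leg*, and the spare half-edge its *tip*. A spare half-edge of the root is itself the tip of a leg of length zero. The group of a root consists of the nodes on its three legs. Following pointers from a node of a leg retraces the leg to its root, so different legs share at most their root.

The half-edges of $I'$ are the tips. Two tips are paired if they are paired in $I$, and all other tips are free. Neighboring roots are thus at distance at most $2\rho+1$.

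When a root takes a tip, every node of that leg takes the half-edge toward the tip, and the last node takes the tip itself. All other nodes take their pointers. On an edge with a pointer, the opposite half is taken only if the edge lies on a chosen leg, and then the pointer is not taken. An edge without a pointer can have both halves taken only if two paired tips are taken in $I'$. Hence we obtain a solution.

Each step looks only at distance $O(\rho)$. ∎

**Lemma 18.** *There is an integer constant $C\ge3$ with the following property. Let $\rho_1,\rho_2,\dots\ge16$ be integers, and let $s_0=1$ and $s_j=C\rho_js_{j-1}$. There is an algorithm for cubic instances with $N\le n^2$ nodes in which, for every $j\ge1$, at most $2^{-\rho_j/2}N$ nodes are undecided after $s_j$ rounds.*

*If the sequence is infinite and $\rho_j\ge s_{j-1}$ for all $j$, then all nodes decide within $O(\log^3n)$ rounds.*

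*Proof.* Let $I_0$ be the input, and obtain $I_j$ from $I_{j-1}$ by Lemma 17 with parameter $\rho_j$. Decisions are passed back as soon as they are made.

A round of $I_{j-1}$ can be simulated in $\prod_{i<j}3\rho_i$ rounds. The first $j$ contractions, and passing back the decisions made during them, therefore take $O\big(\rho_j\prod_{i<j}3\rho_i\big)$ rounds. This is at most $s_j$ if $C$ is large enough.

A node that is still undecided is waiting, through a chain of groups, for a node of $I_j$. The number of such nodes is at most
$$N\prod_{i\le j}(3\rho_i+1)\,2^{1-\rho_i}\ \le\ N\prod_{i\le j}2^{-\rho_i/2}\ \le\ 2^{-\rho_j/2}N .$$

For the last claim, let $\ell=\lceil4\log n\rceil+16$, and let $j$ be the first index with $\rho_j\ge\ell$. In the $j$-th contraction, use $\ell$ in place of $\rho_j$. This leaves no node undecided, so all the stated bounds remain valid. The total time is at most $C\ell s_{j-1}$. Either $j=1$, or $s_{j-1}\le C\rho_{j-1}^2\le C\ell^2$. ∎

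**Proof of Theorem 2.** Every node picks three incident edges as its half-edges. An edge picked by both endpoints becomes an edge of a cubic instance. An edge picked by one endpoint becomes a free half-edge and is immediately oriented away from that endpoint. An edge picked by neither is immediately oriented toward the larger identifier.

An edge of the instance is oriented away from an endpoint that takes it, or toward the larger identifier if neither does. The result is sinkless. Each node waits only for its own decision and those of at most three neighbors in the instance. It therefore suffices to bound the decision times.

Let $C'\ge16$ be a constant such that $C\lceil8\log x\rceil^2\le x$ for all $x>C'$. Define $\rho_1<\dots<\rho_m$ backward, starting from $\rho_m=\lceil4\log n\rceil+16$ and setting $\rho_{j-1}=\lceil8\log\rho_j\rceil$ as long as $\rho_j>C'$. Then $16\le\rho_1\le C'$, and induction gives $s_j\le C\rho_j^2$.

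By Lemma 18, all nodes decide within $s_m=C\rho_ms_{m-1}=O(\log n\,(\log\log n)^2)$ rounds. The average decision time is at most
$$s_1+\sum_{j=2}^m s_j\,2^{-\rho_{j-1}/2}\ \le\ CC'+C\sum_{j=2}^m\rho_j^{-2}\ =\ O(1).\qquad∎$$

**Proof of Theorem 3.** Let $k=\lceil\log d\rceil$. Each client keeps $3^k\le\Delta$ of its edges, and its other edges commit in the first round to staying out of the matching. From now on, we consider only kept edges.

**The Tournament.** Each client places its edges at the leaves of a complete ternary tree of height $k$. Each server places its edges at distinct leaves of a complete binary tree of height $k$. Starting from the set $E_0$ of kept edges, we construct sets $E_0\supseteq\dots\supseteq E_k$ such that:

- below each vertex of height $i$ in a client's tree there is exactly one edge of $E_i$;
- below each vertex of height $i$ in a server's tree there is at most one edge of $E_i$.

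For $1\le i\le k$, *level $i$* is the following cubic instance. Its nodes are the vertices of height $i$ in the clients' trees. The half-edges of such a node are the three edges of $E_{i-1}$ below it. Two half-edges are paired if they lie below the same vertex of height $i$ in a server's tree, where there are at most two edges of $E_{i-1}$.

The half-edges taken in a solution form $E_i$, and both invariants are preserved. In the end, $E_k$ is a matching that covers all clients, so it is maximal.

**The Schedule.** A client *finishes* level $i$ when all its nodes in that level have decided. It finishes level 0 at time 0. It then tells its servers which of its edges belong to $E_i$. A server that has heard from all its clients announces the pairs of level $i+1$. A client *starts* level $i+1$ once it has heard from all its servers. Earlier levels keep running in the background.

Each level runs the algorithm of Lemma 18, and a node performs a simulated round as soon as it has the messages that it needs. Neighbors in an instance communicate through a server in two rounds. So if all nodes within distance $s$ of a node have started by time $\theta$, that node completes $s$ simulated rounds by time $\theta+2s$.

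**The Parameters.** Let $A\ge8C$ be an integer constant such that $2^{z/4}\ge z^{10}$ for all $z\ge A$. Level $i$ uses parameters $\rho_{i,j}$ and the corresponding times $s_{i,j}$ of Lemma 18. They are defined by induction on $j$ through
$$z_{j}=A\,s_{1,j},\qquad\rho_{i,j}=k^2\,z_{j-1}^{\,k-i+1}.$$
We have $s_{i,j}\le s_{1,j}$ for all $i$ and $j$. It follows that
$$\rho_{i,j}\ge\max\{24k,\ s_{i,j-1}\},\qquad s_{i,j}\le\frac{\rho_{i-1,j}}8\ \text{ for }i\ge2,\qquad z_j=Ck^2z_{j-1}^{\,k+1}\le z_{j-1}^{\,3k}. \tag{4}$$

By the first inequality and Lemma 18, each level ends within $O(\log^3n)$ rounds of the time when all clients have started it. This gives the worst-case bound.

**The Average.** Fix $j\ge1$, and let $\theta_i=\sum_{h=1}^i(2+2s_{h,j})$. Let $b_i$ be the fraction of clients that have not finished level $i$ by time $\theta_i$, so that $b_0=0$.

A client shares a server with at most $6^k$ clients, including itself. Thus at most a $6^kb_{i-1}$ fraction of the clients fail to start level $i$ by time $\theta_{i-1}+2$.

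A client misses the deadline $\theta_i$ only if one of its nodes is within distance $s_{i,j}$ of a node of such a late client, or is undecided after $s_{i,j}$ simulated rounds. Each client has at most $3^k$ nodes in a level, and a ball of radius $s$ has at most $3\cdot2^s$ nodes. Therefore
$$b_i\ \le\ 3\cdot18^k\,2^{s_{i,j}}\,b_{i-1}+3^k\,2^{-\rho_{i,j}/2}.$$

We show by induction on $i$ that $b_i\le2^{-\rho_{i,j}/4}$. For $i\ge2$, the induction hypothesis and (4) give
$$2^{s_{i,j}}b_{i-1}\le2^{-s_{i,j}}\le2^{-\rho_{i,j}/2}.$$
The same bound is trivial for $i=1$. Hence $b_i\le2^{6k}\,2^{-\rho_{i,j}/2}\le2^{-\rho_{i,j}/4}$, as claimed.

Since $\theta_k\le kz_j$, the fraction of clients that have not finished the last level by time $kz_j$ is at most
$$2^{-k^2z_{j-1}/4}\le z_{j-1}^{-10k^2}.$$
By (4), we also have $z_{j+1}\le z_{j-1}^{9k^2}$. The average finishing time of a client is therefore at most
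$$kz_1+\sum_{j\ge1}kz_{j+1}\,z_{j-1}^{-10k^2}\ \le\ kA^{3k}+k\sum_{j\ge1}\frac1{z_{j-1}}\ =\ O(kA^{3k}).$$

A kept edge commits within one round of the time when its client finishes the last level. The edge-averaged complexity is thus
$$1+\frac{3^k}\Delta\cdot O(kA^{3k}).$$
Since $2^k\le d^2$, this is $O(1)$ whenever $\Delta\ge d^{C_0}$ for a sufficiently large constant $C_0$. ∎
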